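\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{\textbf{Linear-Quadratic Mean Field Control with Non-Convex Data: Well-Posedness by Separating Mean and Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global well-posedness theorem of Li, Mou, Wu and Zhou for the Hamilton-Jacobi equation of a scalar linear-quadratic mean field control problem with non-degenerate common noise and bounded, possibly non-convex, mean field terms. Under their assumptions, the solution is a Riccati coefficient times the variance plus a function of time and the mean. We construct that function from the heat kernel and the maximum principle, and we prove uniqueness in a growth class that contains theirs. Their theorem also asserts that the second and third measure derivatives are bounded. We show that this is false in general. We prove the first bound under a non-resonance condition, and the second when in addition the terminal cost has a Lipschitz second derivative; neither condition can be dropped. The same argument solves the $N$-particle equation and gives convergence of the values at rate $1/N$, with a second-moment weight. Under the non-resonance condition it also gives propagation of chaos.
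\end{abstract}

\textbf{2020 AMS Mathematics subject classification:} 49N80, 49L12, 35K58.

\textbf{Keywords:} Mean field control, common noise, Hamilton-Jacobi equation, maximum principle, $N$-particle systems.

\section{Introduction}

This paper concerns the linear-quadratic (LQ) mean field control problem of Li, Mou, Wu and Zhou \cite{LMWZ}. Let $W$ and $W^0$ be independent Brownian motions, and write $\hat y(t):=\E[y(t)\,|\,\mathcal F^{W^0}_t]$ for any process $y$. The state and the cost are
\begin{gather}
\dd x=\{Ax+a(\hat x)+Bu+\bar B\hat u\}\dd t+\sigma\,\dd W+\sigma_0\,\dd W^0,\qquad x(0)=\xi\sim\mu,\label{state}\\
J(\mu;u):=\E\Big\{\int_0^T\big[Qx^2+q(\hat x)+Ru^2+r(\hat u)\big]\dd t+Gx^2(T)+g(\hat x(T))\Big\}.\label{cost}
\end{gather}
The horizon $T$ is arbitrary, $\sigma_0>0$, and the bounded functions $a,q,r,g$ need not be convex. The precise assumptions of \cite{LMWZ} are (A1)--(A3) below. Let $m=m(\mu)$ be the mean of $\mu$ and put $\bar\pi:=\int\partial_\mu V(t,\mu,x)\mu(\dd x)$. The Hamilton-Jacobi equation of the problem is
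\begin{equation}\label{HJ}
\left\{\begin{aligned}
&\partial_tV+\int\Big[(Ax+a(m))\partial_\mu V-\frac{B^2}{4R}(\partial_\mu V-\bar\pi)^2+Qx^2\Big]\mu(\dd x)+H(\bar\pi)+q(m)\\
&\qquad+\frac{\sigma^2+\sigma_0^2}{2}\int\partial_{x\mu}V\,\mu(\dd x)+\frac{\sigma_0^2}{2}\iint\partial_{\mu\mu}V\,\mu(\dd x)\mu(\dd\tilde x)=0,\quad t\in[0,T),\\
&V(T,\mu)=G\int x^2\mu(\dd x)+g(m),
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{H}
H(p):=\min_{u\in\R}\big\{(B+\bar B)pu+Ru^2+r(u)\big\}.
\end{equation}
This is equation (4) of \cite{LMWZ}, with the terms that involve the minimizer collected in $H$.

Without convexity, value functions in mean field control are in general not differentiable. In LQ models the interaction passes through the mean, on which the common noise acts as a non-degenerate diffusion. Foguen Tchuendom \cite{FT} used this to restore uniqueness in mean field games; see also \cite{DFT,LMWZgames}. The main theorem of \cite{LMWZ}, Theorem 2.8 there, carries the idea over to \eqref{HJ}. It states that \eqref{HJ} has a unique classical solution with bounded $\partial_{x\mu}V$, $\partial_{\mu\mu}V$ and $\partial_{\mu\mu\mu}V$, and that $\partial_\mu V=2P(t)(x-m)+2\Phi(t,m)$, where $P$ solves a Riccati equation and $\Phi$ a scalar quasilinear equation. The argument uses the stochastic maximum principle, a path-dependent transformation of a forward-backward stochastic differential equation (FBSDE), Delarue's existence theorem \cite{Del}, differentiated FBSDEs, dynamic programming, and mollification on the Wasserstein space.

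Our proof uses none of these. It starts from the formula
\begin{equation}\label{V}
V(t,\mu)=P(t)\Var(\mu)+\sigma^2\int_t^TP(s)\dd s+v(t,m(\mu)),
\end{equation}
which turns \eqref{HJ} into one viscous Hamilton-Jacobi equation for $v$ on the line. In particular \eqref{HJ} does reduce to finite dimensions, contrary to \cite[Remark 2.3]{LMWZ}. Three applications of one maximum principle then give existence and uniqueness under the assumptions of \cite{LMWZ} (Theorem \ref{main}).
\begin{enumerate}
\item An \emph{increasing} barrier bounds $\partial_mv$, because the quadratic part of $H$ has a favorable sign on it.
\item The scalar equation is autonomous, so $\partial_tv$ solves its linearization and can be bounded. The equation itself then bounds $\partial_{mm}v$.
\item Two solutions of \eqref{HJ} differ by $O(1/N)$ on empirical measures of $N$ points. Repeating the points increases $N$ and leaves the measure unchanged.
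\end{enumerate}
Beyond calculus, this proof quotes only the solution formula for the linear heat equation and the chain rule for functions of an empirical measure.

Two assertions of \cite[Theorem 2.8]{LMWZ} need correction: under its assumptions, $\partial_{\mu\mu}V$ and $\partial_{\mu\mu\mu}V$ can be unbounded (Example \ref{ex}). Theorem \ref{bounds} proves that $\partial_{\mu\mu}V$ is bounded under a non-resonance condition (A4), and that $\partial_{\mu\mu\mu}V$ is bounded if moreover $g''$ is Lipschitz. The condition on $g$ is always necessary, and (A4) is necessary when $a=\sin$. We thus obtain the full conclusion of \cite[Theorem 2.8]{LMWZ} for exactly those constants and costs for which it holds with every admissible $a$.

Several ingredients are known. Formula \eqref{V} is a primitive of the expression for $\partial_\mu V$ in \cite{LMWZ}. Splitting the state into its mean and a fluctuation is standard for purely quadratic costs; see Yong \cite{Yong}, Pham \cite{Pham}, and the decomposition into two control problems by Hounkpe, Firoozi and Gao \cite{HFG}. Balata et al.\ \cite{BHLPP} reduce polynomial models to finitely many moments when the control is adapted to the common noise. Viscous Hamilton-Jacobi equations with unbounded data are studied in \cite{Ch,DL}, and estimating the time derivative of an autonomous equation is a classical device.

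Evaluating a smooth solution on empirical measures is the method by which Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} and Germain, Pham and Warin \cite{GPW} obtain convergence rates. Since we use it for uniqueness, the rate $1/N$ for the values follows at once, with a second-moment weight. Convergence of the feedbacks and propagation of chaos are stated in \cite{LMWZ} under (A1)--(A3); we prove them only under the additional condition (A4).

The two control problems are formulated below. Section \ref{MF} contains the proof of the main theorem, Section \ref{LP} treats the $N$-particle problem, and Section \ref{conv} treats convergence. One Gaussian integral, needed only for Theorem \ref{bounds}, is estimated in the Appendix.

\subsection{$N$-particle systems}

Let $W^0,W_1,\dots,W_N$ be independent Brownian motions, independent of the initial states $\xi_i$. With $x^N:=\frac1N\sum_ix_i$ and $u^N:=\frac1N\sum_iu_i$, the particles follow
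\[
\dd x_i=\{Ax_i+a(x^N)+Bu_i+\bar Bu^N\}\dd t+\sigma\,\dd W_i+\sigma_0\,\dd W^0,\qquad x_i(0)=\xi_i .
\]
Let $C_b^2$ denote the $C^2$ functions on $\R$ that are bounded together with their first two derivatives. We keep the assumptions of \cite{LMWZ} and their labels.

\medskip
\textbf{(A1).} $Q,G,\sigma\ge0$, $R,\sigma_0>0$, and $a,q,r,g\in C_b^2$.

\textbf{(A2).} The $\xi_i$ are i.i.d.\ and square integrable.

\textbf{(A3).} $|R+\frac12r''|\ge\varepsilon_0$ on $\R$ for some $\varepsilon_0>0$.

\medskip
\textbf{Problem (LP).} Over adapted, square integrable $u_1,\dots,u_N$, minimize
\[
\frac1N\sum_{i=1}^N\E\Big\{\int_0^T\big[Qx_i^2+q(x^N)+Ru_i^2+r(u^N)\big]\dd t+Gx_i^2(T)+g(x^N(T))\Big\}.
\]

For $X\in\R^N$ put $\mu_X:=\frac1N\sum_i\delta_{x_i}$. The Hamilton-Jacobi operator of Problem (LP) is
\begin{align*}
\mathcal E_N[Z]&:=\partial_tZ+\frac{\sigma^2}{2}\sum_i\partial_{x_ix_i}Z+\frac{\sigma_0^2}{2}\sum_{i,j}\partial_{x_ix_j}Z+\mathcal H_N(X,DZ),\\
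\mathcal H_N(X,\pi)&:=\sum_i\Big[(Ax_i+a(m))\pi_i-\frac{B^2}{4RN}(N\pi_i-\bar\pi)^2+\frac QNx_i^2\Big]+H(\bar\pi)+q(m),
\end{align*}
where now $m=m(\mu_X)$ and $\bar\pi=\sum_i\pi_i$.

\subsection{Mean field control}

In \eqref{state}, the initial state $\xi$ is independent of $(W,W^0)$ and its law $\mu$ belongs to the Wasserstein space $\mathcal P_2(\R)$.

\medskip
\textbf{Problem (MF).} Minimize \eqref{cost} over adapted, square integrable $u$.

\medskip
A \emph{classical solution} of \eqref{HJ} is a continuous function on $[0,T]\times\mathcal P_2(\R)$ that satisfies \eqref{HJ}, with $\partial_tV$ and the Lions derivatives $\partial_\mu V$, $\partial_{x\mu}V$, $\partial_{\mu\mu}V$ jointly continuous for $t<T$. For any $V$ with this regularity, the chain rule \cite[Propositions 5.35 and 5.91]{CD} says that $Z(t,X):=V(t,\mu_X)$ satisfies
\[
\partial_{x_i}Z=\frac1N\partial_\mu V(t,\mu_X,x_i),\qquad
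\partial_{x_ix_j}Z=\frac{\delta_{ij}}N\partial_{x\mu}V(t,\mu_X,x_i)+\frac1{N^2}\partial_{\mu\mu}V(t,\mu_X,x_i,x_j).
\]
Writing $\mathcal E[V]$ for the left side of the equation in \eqref{HJ}, we therefore have
\begin{equation}\label{proj}
\mathcal E_N[Z](t,X)=\mathcal E[V](t,\mu_X)+\frac{\sigma^2}{2N^2}\sum_i\partial_{\mu\mu}V(t,\mu_X,x_i,x_i).
\end{equation}

We write $\jp{x}:=(1+|x|^2)^{1/2}$ and $M(\mu):=(1+\int x^2\mu(\dd x))^{1/2}$. The class $\mathcal C$ consists of the continuous functions on $[0,T]\times\R^d$ that have polynomial growth and are $C^{1,2}$ for $t<T$. Constants $C$ may change from line to line, and $\asymp$ denotes equality up to such constants. Taylor's formula gives, for $\varphi\in C^2(\R)$ and $\delta>0$,
\begin{equation}\label{interp}
|\varphi'(m)|\le\frac2\delta\sup_{[m,m+\delta]}|\varphi|+\delta\sup_{[m,m+\delta]}|\varphi''| .
\end{equation}

\section{Solving Problem (MF)}\label{MF}

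\subsection{Linear equations}

We use the weak maximum principle in the following form.

\begin{lemma}\label{mp}
Let $L=\partial_t+\operatorname{tr}(\Sigma D^2)+\beta(t,x)\cdot D$, where $\Sigma\ge0$ is a constant matrix and $|\beta|\le C\jp{x}$. Let $z\in\mathcal C$, $0\le\psi\in C^2(\R^d)$ and $K\ge0$. Suppose that $z(T,\cdot)\le\psi$ and that
\[
L\psi\le K\psi\quad\text{and}\quad Lz\ge-K(z+\psi)\qquad\text{wherever $z>0$ and $t<T$}.
\]
Then $z\le e^{3KT}\psi$.
\end{lemma}

\begin{proof}
The function $y:=z-e^{3K(T-t)}\psi$ satisfies $y(T,\cdot)\le0$, and $Ly\ge-Ky$ wherever $y>0$. Let $\Theta:=e^{\Lambda(T-t)}\jp{x}^n$, where $n$ exceeds the growth order of $z$ and $\Lambda$ is so large that $L\Theta<-K\Theta$. If $y$ is positive somewhere, then $y/\Theta$ attains a maximum $\varepsilon>0$ at a point with $t<T$. There $y-\varepsilon\Theta$ attains its maximum $0$, so $0\ge L(y-\varepsilon\Theta)>-K(y-\varepsilon\Theta)=0$, a contradiction.
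\end{proof}

For $\nu>0$ and $\alpha\in C^1[0,T]$, let $L_\alpha:=\partial_t+\nu\partial_{mm}+\alpha(t)m\partial_m$. With $\zeta$ a standard normal variable, its transition operators are
\[
S_{t,s}\varphi(m):=\E\,\varphi(\lambda m+\theta\zeta),\qquad
\lambda=\lambda_{t,s}:=e^{\int_t^s\alpha},\qquad
\theta^2=\theta_{t,s}^2:=2\nu\int_t^s\lambda_{\tau,s}^2\dd\tau\asymp s-t .
\]
Each derivative of the Gaussian density costs a factor $(s-t)^{-1/2}$. In particular,
\begin{equation}\label{kernel}
\partial_mS_{t,s}\varphi(m)=\lambda\theta^{-1}\E[\zeta\varphi(\lambda m+\theta\zeta)].
\end{equation}
We quote Duhamel's formula. Let $z_T(m)$ and $\Xi(t,m)$ be continuous with polynomial growth, and let $\Xi$ be H\"older continuous in $m$, uniformly on each compact subset of $[0,T)\times\R$. Then
\begin{equation}\label{duh}
z(t):=S_{t,T}z_T+\int_t^TS_{t,s}\Xi(s)\dd s
\end{equation}
belongs to $\mathcal C$ and solves $L_\alpha z+\Xi=0$, $z(T)=z_T$. For $\alpha=0$ this is \cite[Chapter 1, Theorem 12]{Fr}, applied on $[0,T']$ for each $T'<T$. The general case reduces to it by using $\lambda_{t,T}m$ as space variable and changing time. By Lemma \ref{mp} with $\psi=0$, there is no other solution in $\mathcal C$.

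\subsection{The equation for the mean}

The function $Ru^2+r(u)$ is bounded below, and by (A3) its second derivative stays away from zero. It is therefore uniformly convex. Hence the minimum in \eqref{H} is attained at a single point $u=\rho(p/2)$, and $\rho$ is $C^1$ with bounded derivative. This is the function $\rho$ of \cite{LMWZ}. Write
\[
H(p)=-kp^2+h(p),\qquad k:=\frac{(B+\bar B)^2}{4R}.
\]
Comparison with the case $r=0$ gives $|h|\le\sup|r|$. The identity $H'(p)=(B+\bar B)\rho(p/2)$ and the first order condition give $h'(p)=-\frac{B+\bar B}{2R}\,r'(\rho(p/2))$. Thus $h\in C_b^2$. Set
\begin{gather*}
b(m):=Am+a(m),\qquad f(m):=Qm^2+q(m),\qquad\gamma(m):=Gm^2+g(m),\\
F(m,p):=b(m)p+H(p)+f(m),
\end{gather*}
and consider, for $\nu>0$,
\begin{equation}\label{scalar}
\partial_tv+\nu\partial_{mm}v+F(m,\partial_mv)=0,\qquad v(T,\cdot)=\gamma .
\end{equation}

\begin{theorem}\label{mean}
Let {\rm(A1)} and {\rm(A3)} hold. Then \eqref{scalar} has a solution $v\in C^{1,2}([0,T]\times\R)$ with
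\begin{equation}\label{growth}
|\partial_mv|\le C\jp{m},\qquad|v|+|\partial_tv|+|\partial_{mm}v|\le C\jp{m}^2,
\end{equation}
where $C$ is uniform for $\nu$ in compact subsets of $(0,\infty)$. Moreover $p:=\partial_mv$ belongs to $\mathcal C$ and
\begin{equation}\label{grad}
Lp+b'p+f'=0,\quad p(T,\cdot)=\gamma',\qquad\text{where }L:=\partial_t+\nu\partial_{mm}+(b+H'(p))\partial_m .
\end{equation}
\end{theorem}

\begin{proof}
In this proof $S_{t,s}$ is the heat semigroup, that is, $\alpha=0$.

\emph{Approximation.} Let $\chi_n(y):=2n^2\log\cosh(y/n)$. This even function tends to $y^2$, its derivative lies between $0$ and $2y$ and tends to $2y$, and $0\le\chi_n''\le2$. Let $a_n,q_n,g_n,h_n$ be mollifications of $a,q,g,h$, and define $F_n$ from
\[
b_n:=\tfrac A2\chi_n'+a_n,\qquad f_n:=Q\chi_n+q_n,\qquad\gamma_n:=G\chi_n+g_n,\qquad H_n:=-k\chi_n+h_n .
\]
For fixed $n$, the functions $b_n,f_n',\gamma_n',H_n'$ are bounded with all their derivatives. By \eqref{kernel}, the map
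\[
(\mathcal Tp)(t):=S_{t,T}\gamma_n'+\int_t^T\partial_mS_{t,s}F_n(\cdot,p(s,\cdot))\dd s
\]
is a $\frac12$-contraction of $C_b([0,T]\times\R)$ for the norm $\|p\|:=\sup e^{-\Lambda(T-t)}|p|$, if $\Lambda$ is large. For $j\ge1$, the derivative $\partial_m^j[F_n(m,p)]$ equals $\partial_pF_n\,\partial_m^jp$ plus terms of lower order. So $\|\partial_m^j\mathcal Tp\|\le\frac12\|\partial_m^jp\|+C_j$, where $C_j$ depends on $n$ and on bounds for $p,\dots,\partial_m^{j-1}p$. By induction on $j$, each $m$-derivative stays bounded along the Picard iteration from $0$, and is therefore bounded for the fixed point $p$. Formula \eqref{duh} with $z_T=\gamma_n$ and $\Xi=F_n(m,p)$ now gives a smooth solution $v^n$ of the approximate equation. Its derivative $\partial_mv^n=p$ is bounded, and $\partial_tv^n$ has linear growth.

In the next two steps $L$ is formed from the approximate data, and the constants do not depend on $n$.

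\emph{The gradient.} Differentiation in $m$ gives $Lp=-b_n'p-f_n'$. Take
\[
\psi(m):=1+m+\jp{m},\qquad\text{so that}\quad\psi\ge1+m^+,\quad0<\jp{m}\psi'\le\psi,\quad\psi''\le1 .
\]
Since $Q,G\ge0$, we have $f_n',\gamma_n'\le C\psi$. Since $k\ge0$, we have $H_n'(p)\le\sup|h'|$ wherever $p>0$. At such points, as $\psi'>0$,
\[
L\psi\le\nu+C\jp{m}\psi'\le C\psi,\qquad Lp\ge-C(p+\psi).
\]
Lemma \ref{mp} yields $p\le C\psi$. The function $v^n(t,-m)$ solves an equation of the same form, so also $-p(t,-m)\le C\psi(m)$. Hence $|p|\le C\jp{m}$.

\emph{The second derivative.} Differentiation in $t$ gives $L\partial_tv^n=0$. At time $T$,
\[
|\partial_tv^n|=|\nu\gamma_n''+F_n(m,\gamma_n')|\le C\jp{m}^2 .
\]
The drift of $L$ is now bounded by $C\jp{m}$, so $L\jp{m}^2\le C\jp{m}^2$. Lemma \ref{mp} gives $|\partial_tv^n|\le C\jp{m}^2$. The same bound follows for $v^n$ by integration, and for $\nu\partial_{mm}v^n=-\partial_tv^n-F_n(m,p)$ from the equation. Thus $v^n$ satisfies \eqref{growth}.

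\emph{The limit.} By the Arzel\`a-Ascoli theorem, a subsequence of $v^n$ converges locally uniformly to some $v$. By \eqref{interp}, the derivatives $\partial_mv^n$ then converge locally uniformly too. So $v$ satisfies \eqref{duh} with $z_T=\gamma$ and the continuous source $\Xi:=F(m,\partial_mv)$, which is locally Lipschitz in $m$ with $|\partial_m\Xi|\le C\jp{m}^3$. Hence $v\in\mathcal C$ solves \eqref{scalar} and satisfies \eqref{growth}. Moreover
\[
\partial_{mm}v(t)=S_{t,T}\gamma''+\int_t^T\partial_mS_{t,s}\,\partial_m\Xi(s)\dd s .
\]
Locally in $m$, the integrand is $O((s-t)^{-1/2})$. So $\partial_{mm}v$, and with it $\partial_tv$, is continuous up to $T$. The $m$-derivative of the integrand is $O((s-t)^{-1})$, so its $\frac12$-H\"older seminorm is $O((s-t)^{-3/4})$, which is integrable. Therefore $\partial_{mm}v$ is locally H\"older in $m$ for $t<T$, and so is $\partial_m\Xi=b'p+f'+(b+H'(p))\partial_{mm}v$, where now $p=\partial_mv$. As $p$ is given by \eqref{duh} with data $\gamma'$ and $\partial_m\Xi$, it belongs to $\mathcal C$ and solves \eqref{grad}.
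\end{proof}

\subsection{Hamilton-Jacobi equation}

From now on $v$ and $p$ are those of Theorem \ref{mean} with $\nu=\sigma_0^2/2$, and $\Phi:=p/2$. Let $P$ solve
\begin{equation}\label{ric}
\dot P+2AP+Q-R^{-1}B^2P^2=0,\qquad P(T)=G .
\end{equation}
It exists on $[0,T]$, since it stays between $0$ and the solution for $B=0$. We first compare approximate solutions of the $N$-particle equation.

\begin{lemma}\label{comp}
Let {\rm(A1)} and {\rm(A3)} hold, and write $M=M(\mu_X)$. Let $Z_1,Z_2\in\mathcal C$ agree at time $T$ and satisfy
\begin{equation}\label{gradN}
N|\partial_{x_i}Z|\le K(|x_i|+M),\qquad1\le i\le N .
\end{equation}
If $|\mathcal E_N[Z_1]-\mathcal E_N[Z_2]|\le\delta M^j$ with $\delta\ge0$ and $j\in\{0,2\}$, then $|Z_1-Z_2|\le C\delta M^j$, where $C$ depends only on $K$ and the data.
\end{lemma}

\begin{proof}
We have $\mathcal E_N[Z_1]-\mathcal E_N[Z_2]=\mathcal L(Z_1-Z_2)$ for an operator $\mathcal L$ as in Lemma \ref{mp}. Its drift $\beta_i$ is the average of
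\[
\partial_{\pi_i}\mathcal H_N=Ax_i+a(m)-\frac{B^2}{2R}(N\pi_i-\bar\pi)+H'(\bar\pi)
\]
over the segment from $DZ_2$ to $DZ_1$. By \eqref{gradN}, $|\beta_i|\le C(|x_i|+M)$. Therefore
\[
\mathcal LM^2=\sigma^2+\sigma_0^2+\frac2N\sum_ix_i\beta_i\le CM^2 .
\]
Apply Lemma \ref{mp} to $\pm(Z_1-Z_2)$ with $\psi=\delta M^j$.
\end{proof}

\begin{theorem}\label{main}
Let {\rm(A1)} and {\rm(A3)} hold. Then \eqref{V} defines a classical solution of \eqref{HJ}, with
\begin{equation}\label{derivs}
\begin{aligned}
\partial_\mu V&=2P(t)(x-m)+2\Phi(t,m),&\qquad\partial_{x\mu}V&=2P(t),\\
\partial_{\mu\mu}V&=\partial_mp(t,m)-2P(t),&\partial_{\mu\mu\mu}V&=\partial_{mm}p(t,m)\quad(t<T).
\end{aligned}
\end{equation}
It is the only classical solution that satisfies, for some $C$,
\begin{equation}\label{class}
|\partial_\mu V(t,\mu,x)|\le C(|x|+M(\mu)),\qquad|\partial_{\mu\mu}V(t,\mu,x,\tilde x)|\le CM(\mu)^2 .
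\end{equation}
Every classical solution with bounded $\partial_{x\mu}V$ and $\partial_{\mu\mu}V$ satisfies \eqref{class}, and so equals \eqref{V}.
\end{theorem}

\begin{proof}
\emph{Existence.} The identities $\partial_\mu m=1$ and $\partial_\mu\Var=2(x-m)$ give \eqref{derivs}, and \eqref{growth} gives \eqref{class}. Substituting, and using $\int x^2\mu(\dd x)=\Var(\mu)+m^2$, we find
\begin{equation}\label{subst}
\mathcal E[V]=\big(\dot P+2AP+Q-R^{-1}B^2P^2\big)\Var(\mu)+\partial_tv+\frac{\sigma_0^2}2\partial_{mm}v+F(m,\partial_mv),
\end{equation}
because the remaining terms $-\sigma^2P+(\sigma^2+\sigma_0^2)P-\sigma_0^2P$ cancel. The right side vanishes by \eqref{ric} and \eqref{scalar}. The terminal value is $G\Var(\mu)+\gamma(m)$, as required.

\emph{Uniqueness.} Let $V_1,V_2$ be classical solutions that satisfy \eqref{class}. The functions $V_l(t,\mu_X)$ satisfy \eqref{gradN} with $K$ independent of $N$, and hence belong to $\mathcal C$. By \eqref{proj} and Lemma \ref{comp},
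\[
|V_1(t,\mu_X)-V_2(t,\mu_X)|\le\frac CNM(\mu_X)^2,\qquad X\in\R^N .
\]
Repeating each coordinate of $X$ $n$ times replaces $N$ by $nN$ and preserves $\mu_X$. So $V_1=V_2$ on empirical measures, which are dense in $\mathcal P_2(\R)$.

Finally, let $V$ be a classical solution with bounded $\partial_{x\mu}V$ and $\partial_{\mu\mu}V$. Then $\partial_\mu V$ is Lipschitz in $(\mu,x)$, uniformly in $t$. Its value at $(t,\delta_0,0)$ is bounded in $t$, by \eqref{interp} applied to $y\mapsto V(t,\delta_y)$. This gives \eqref{class}.
\end{proof}

\begin{remark}
In \cite{LMWZ}, $2\Phi$ is defined as a solution $\tilde p$ of the nonlinear equation \eqref{grad} with bounded space derivatives. Any such solution satisfies $|L(\tilde p-p)|\le C|\tilde p-p|$, so it equals $p$ by Lemma \ref{mp}. Thus the first identity in \eqref{derivs} is the representation of $\partial_\mu V$ asserted there.
\end{remark}

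The control problem played no part above. It is solved by completing the square.

\begin{theorem}\label{verif}
Let {\rm(A1)} and {\rm(A3)} hold. Then $V(0,\mu)=\min_uJ(\mu;u)$, and the unique optimal control is the feedback
$u=-R^{-1}BP(t)(x-\hat x)+\rho(\Phi(t,\hat x))$.
\end{theorem}

\begin{proof}
Put $\tilde x:=x-\hat x$ and $\tilde u:=u-\hat u$. Conditioning \eqref{state} on the common noise gives
\begin{equation}\label{split}
\dd\hat x=\{b(\hat x)+(B+\bar B)\hat u\}\dd t+\sigma_0\,\dd W^0,\qquad\dd\tilde x=\{A\tilde x+B\tilde u\}\dd t+\sigma\,\dd W .
\end{equation}
Also $\E x^2=\E\hat x^2+\E\tilde x^2$, and likewise for $u$. Apply It\^o's formula to $P\tilde x^2+v(t,\hat x)$; the stochastic integrals are martingales by \eqref{growth}. With $p=p(t,\hat x)$, we obtain
\[
J(\mu;u)-V(0,\mu)=\E\int_0^T\Big\{R\big(\tilde u+R^{-1}BP\tilde x\big)^2+\big[(B+\bar B)p\hat u+R\hat u^2+r(\hat u)-H(p)\big]\Big\}\dd t .
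\]
Both terms are non-negative. They vanish exactly when $\tilde u=-R^{-1}BP\tilde x$ and $\hat u=\rho(p/2)$. With these feedbacks, \eqref{split} has locally Lipschitz coefficients of linear growth, and hence a unique solution starting from $(\E\xi,\xi-\E\xi)$. Its component $\hat x$ is adapted to $W^0$, while $\tilde x$ is centered and independent of $W^0$. So $\hat u+\tilde u$ is an admissible control with state $\hat x+\tilde x$, and it attains the minimum.
\end{proof}

\subsection{Bounded derivatives}

Let $\Pi\ge0$ be the Riccati coefficient of the mean in the purely quadratic problem, and let $\alpha$ be its closed-loop rate:
\[
\dot\Pi+2A\Pi+Q-4k\Pi^2=0,\quad\Pi(T)=G,\qquad\alpha:=A-4k\Pi .
\]
From now on $L_\alpha$ and $S_{t,s}$ refer to this $\alpha$. Put $w:=p-2\Pi m$ and $c:=a-2kw+h'(p)$. Then $L=L_\alpha+c\,\partial_m$, and \eqref{grad} becomes
\begin{equation}\label{w}
L_\alpha w+c(\partial_mw+2\Pi)+b'w+q'+2\Pi\,ma'(m)=0,\qquad w(T,\cdot)=g' .
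\end{equation}
The last source term can be unbounded. Its effect remains bounded if the drift $\alpha m$ carries the mean quickly through the oscillations of $a'$. This motivates the following non-resonance condition.

\medskip
\textbf{(A4).} Either $\alpha(t)\ne0$ at every $t\in[0,T]$ with $\Pi(t)\neq0$, or $ma'(m)$ is bounded and Lipschitz.

\medskip
The first alternative involves only the constants. It holds, for instance, if $A<0$, if $A=0\ne B+\bar B$, or if $Q=G=0$. The next lemma concerns an explicit integral and is proved in the Appendix.

\begin{lemma}\label{corr}
Let {\rm(A1)} and {\rm(A4)} hold. Then $e(t):=\int_t^T2\Pi(s)S_{t,s}[ma'(m)]\dd s$ is bounded on $[0,T]\times\R$, and so are $\partial_me$ and $\partial_{mm}e$.
\end{lemma}

\begin{theorem}\label{bounds}
Let {\rm(A1)} and {\rm(A3)} hold, and let $V$ be given by \eqref{V}.
\begin{enumerate}
\item[\rm(i)] Under {\rm(A4)}, $\partial_{\mu\mu}V$ is bounded and $|\partial_{\mu\mu\mu}V|\le C(T-t)^{-1/2}$. If in addition $g''$ is Lipschitz, then $\partial_{\mu\mu\mu}V$ is bounded on $\{t<T\}$.
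\item[\rm(ii)] Conversely, if $\partial_{\mu\mu\mu}V$ is bounded on $\{t<T\}$, then $g''$ is Lipschitz. If $a=\sin$ and $\partial_{\mu\mu}V$ is bounded, then the first alternative of {\rm(A4)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By \eqref{duh} and \eqref{w}, $z:=w-e\in\mathcal C$ solves
\[
L_\alpha z+\Xi=0,\quad z(T,\cdot)=g',\qquad\Xi:=c(\partial_mz+\partial_me+2\Pi)+b'w+q' .
\]
Since $Lz=c\,\partial_mz-\Xi$, Lemma \ref{corr} gives $|Lz|\le C(1+|z|)$. By Lemma \ref{mp} with constant $\psi$, the function $z$ is bounded, and hence so are $w$ and $c$. Next, \eqref{duh} gives
\begin{equation}\label{dz}
\partial_mz(t)=\lambda_{t,T}S_{t,T}g''+\int_t^T\partial_mS_{t,s}\Xi(s)\dd s .
\end{equation}
We estimate this identity in two seminorms, depending on $\varepsilon\in(0,1]$:
\[
\|\varphi\|_\varepsilon:=\sup_m\frac{|\varphi(m)|}{1+\varepsilon m^2},\qquad
[\varphi]_\varepsilon:=\sup_{m,m'}\frac{|\varphi(m)-\varphi(m')|}{|m-m'|+\varepsilon}.
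\]
By \eqref{kernel}, the operator $\partial_mS_{t,s}$ multiplies each by at most $C(s-t)^{-1/2}$, uniformly in $\varepsilon$. We also use the singular Gronwall inequality: for bounded $\omega\ge0$ and $\delta\in\{0,\frac12\}$,
\begin{equation}\label{gron}
\omega(t)\le C(T-t)^{-\delta}+C\int_t^T\frac{\omega(s)}{\sqrt{s-t}}\dd s\ \text{ for all $t<T$}\quad\Longrightarrow\quad\omega(t)\le C'(T-t)^{-\delta}.
\end{equation}
It follows by inserting the hypothesis into itself once and applying the usual Gronwall lemma.

First take $\omega(t)=\|\partial_mz(t)\|_\varepsilon$, which is bounded by \eqref{growth}. We have $\|\Xi\|_\varepsilon\le C(1+\omega)$, so \eqref{dz} and \eqref{gron} give $\omega\le C$. Letting $\varepsilon\to0$ shows that $\partial_mz$, and hence $\partial_mp$, is bounded.

Then take $\omega(t)=[\partial_mz(t)]_\varepsilon$, which is now bounded. The functions $c,w,\partial_me,b',q'$ are bounded and Lipschitz in $m$, so $[\Xi]_\varepsilon\le C(1+\omega)$. Also $[S_{t,T}g'']_\varepsilon\le C(T-t)^{-\delta}$, with $\delta=\frac12$ in general and $\delta=0$ if $g''$ is Lipschitz. Applying \eqref{gron} and letting $\varepsilon\to0$ gives $|\partial_{mm}z|\le C(T-t)^{-\delta}$. The same bound holds for $\partial_{mm}p=\partial_{mm}z+\partial_{mm}e$, and (i) follows from \eqref{derivs}.

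\emph{Necessity.} If $\partial_{mm}p$ is bounded, then $2G+g''=\lim_{t\to T}\partial_mp(t,\cdot)$ is Lipschitz.

Now let $a=\sin$ and suppose that $\partial_mw$ is bounded. The function $y:=v-\Pi m^2$ satisfies $\partial_my=w$, $y(T,\cdot)=g$ and
\begin{equation}\label{y}
\partial_ty+\nu\partial_{mm}y+(\alpha m+a-kw)\partial_my+2\Pi\,m\sin m=-2\nu\Pi-h(p)-q .
\end{equation}
The right side is bounded, so Lemma \ref{mp} gives $|y|\le C\jp{m}$. Then \eqref{interp} with $\delta=\jp{m}^{1/2}$ gives $|w|\le C\jp{m}^{1/2}$. Let $\Delta$ denote the increment from $m=2\pi n-\frac\pi2$ to $m=2\pi n+\frac\pi2$. Uniformly in $t$, we have $\Delta w=O(1)$, and therefore
\[
\Delta(m\sin m)=4\pi n,\qquad\Delta(mw)=O(n),\qquad|\Delta y|+|\Delta(aw)|+|\Delta(w^2)|=O(\sqrt n).
\]
Thus \eqref{y} implies $|\partial_t\Delta y+8\pi n\Pi|\le C(n|\alpha|+\sqrt n)$. Integrate over an interval $I\subset[0,T]$, divide by $n$, and let $n\to\infty$. We get $\int_I\Pi\le C\int_I|\alpha|$ for every $I$. Hence $0\le\Pi\le C|\alpha|$ on $[0,T]$.
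\end{proof}

\begin{example}\label{ex}
Take $A=B=R=G=\sigma_0=1$, $\bar B=Q=\sigma=0$, $q=r=g=0$ and $a=\sin$. Then (A1) and (A3) hold, while $\alpha(T)=0$ and $\Pi(T)=1$. By Theorems \ref{main} and \ref{bounds}(ii), for no $T>0$ does \eqref{HJ} have a classical solution with bounded $\partial_{x\mu}V$ and $\partial_{\mu\mu}V$. Similarly, any $g\in C_b^2$ with non-Lipschitz $g''$ makes $\partial_{\mu\mu\mu}V$ unbounded.
\end{example}

\begin{remark}
In \cite{LMWZ}, the term $2\Pi\,ma'(m)$ is absorbed by inserting $a'(\hat x(t))$ into the Riccati equation, which is then solved backward along each path (equation (29) there). The resulting process is in general not adapted.
\end{remark}

\section{Solving Problem (LP)}\label{LP}

For $N$ particles only the viscosity and an additive term change. Let $v^N$ be given by Theorem \ref{mean} with $\nu_N:=\frac12(\sigma_0^2+\sigma^2/N)$, and put $p^N:=\partial_mv^N$ and $\Psi:=p^N/2$.

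\begin{theorem}\label{Npart}
Let {\rm(A1)--(A3)} hold. Then
\[
V^N(t,X):=P(t)\Var(\mu_X)+\Big(1-\frac1N\Big)\sigma^2\int_t^TP(s)\dd s+v^N(t,m(\mu_X))
\]
is the unique solution of $\mathcal E_N[V^N]=0$, $V^N(T,X)=V(T,\mu_X)$, among functions in $\mathcal C$ whose gradient has linear growth. The unique optimal control of Problem (LP) is the feedback $u_i=-R^{-1}BP(t)(x_i-x^N)+\rho(\Psi(t,x^N))$.
\end{theorem}

\begin{proof}
By \eqref{proj} and the computation \eqref{subst},
\[
\mathcal E_N[V^N]=\frac{\sigma^2}NP+\partial_tv^N+\frac{\sigma_0^2}2\partial_{mm}v^N+F(m,p^N)+\frac{\sigma^2}{2N}\big(\partial_{mm}v^N-2P\big)=0 .
\]
Uniqueness is Lemma \ref{comp} with $\delta=0$. It\^o's formula for $V^N(t,X(t))$ shows that the cost of any control exceeds $\E V^N(0,X(0))$ by
\[
\E\int_0^T\Big\{\frac RN\sum_i\big(u_i-u^N+R^{-1}BP(x_i-x^N)\big)^2+\big[(B+\bar B)p^Nu^N+R(u^N)^2+r(u^N)-H(p^N)\big]\Big\}\dd t,
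\]
where $p^N=p^N(t,x^N)$. This is non-negative and vanishes exactly for the stated feedback. That feedback is admissible, being locally Lipschitz with linear growth.
\end{proof}

\section{Convergence}\label{conv}

In this section the constants do not depend on $N$.

\begin{theorem}
Let {\rm(A1)} and {\rm(A3)} hold. Then $|V(t,\mu_X)-V^N(t,X)|\le CM(\mu_X)^2/N$. Under {\rm(A4)}, the bound improves to $C/N$.
\end{theorem}

\begin{proof}
By Theorem \ref{mean}, both functions satisfy \eqref{gradN} uniformly in $N$. Apply \eqref{proj} and Lemma \ref{comp}, using \eqref{class} for the first bound and Theorem \ref{bounds}(i) for the second.
\end{proof}

Let $\bar x_i$ be the optimal states of Problem (LP), with average $\bar x^N$. Let $x_i^*$ be the optimal state of Problem (MF) driven by $(\xi_i,W_i,W^0)$, with conditional mean $\hat x$.

\begin{theorem}
Let {\rm(A1)--(A4)} hold. Then
\[
\sup_{[0,T]\times\R}|\Psi-\Phi|\le\frac CN,\qquad\E\Big[\sup_{0\le t\le T}|\bar x_i(t)-x_i^*(t)|^2\Big]\le\frac CN .
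\]
\end{theorem}

\begin{proof}
Let $L^N$ be the operator in \eqref{grad} for $p^N$, and put $y:=p^N-p$. Then
\[
L^Ny=-b'y-\big(H'(p^N)-H'(p)\big)\partial_mp-\frac{\sigma^2}{2N}\partial_{mm}p .
\]
By Theorem \ref{bounds}(i), $|L^Ny|\le C|y|+C_1N^{-1}(T-t)^{-1/2}$. Lemma \ref{mp}, applied to $\pm y-2C_1N^{-1}\sqrt{T-t}$ with $\psi=1/N$, gives the first estimate.

The drift $b+H'(p)$ of $\hat x$ is Lipschitz, and we have just shown that it is within $C/N$ of the drift $b+H'(p^N)$ of $\bar x^N$. The fluctuations $\bar x_i-\bar x^N$ and $x_i^*-\hat x$ have the same linear drift. In both pairs, up to sign, the initial values differ by $\frac1N\sum_j(\xi_j-\E\xi_j)$ and the noises differ by $\frac\sigma N\sum_jW_j$. These differences have mean square $O(1/N)$. Doob's and Gronwall's inequalities give the second estimate.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{corr}]
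If $ma'(m)$ is bounded and Lipschitz, the claim follows from \eqref{kernel}. So assume the first alternative of (A4). The argument is an integration by parts in time, as in the method of non-stationary phase.

Since $\dot\Pi+(A+\alpha)\Pi+Q=0$, we have $\Pi(t)\asymp G+Q(T-t)$. If $Q=G=0$, then $e=0$. Otherwise $\alpha$ has no zero in $[0,T)$, and either $\alpha(T)\neq0$, or $G=A=0$ and $-\alpha=4k\Pi\asymp T-t$. In both cases
\[
\Pi/\alpha\in C^1[0,T],\qquad|\alpha(s)|\asymp|\alpha(t)|\quad\text{for }t\le s\le t_2:=(t+T)/2 .
\]
Moreover $\alpha$ is monotone, because $\Pi$ solves an autonomous scalar equation.

Fix $t<T$, $m\in\R$ and $j\in\{0,1,2\}$. Dots will denote derivatives in $s$. Let $y(s):=\lambda_{t,s}m$, so that $\dot y=\alpha y$, and put
\[
\Gamma_i(s):=\partial_y^i\,\E\,a^{(j)}(y+\theta_{t,s}\zeta)\big|_{y=y(s)},\qquad\eta(s):=\tfrac12\partial_s\theta_{t,s}^2=\nu+\alpha(s)\theta_{t,s}^2 .
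\]
The boundedness of $a^{(j)}$ and the heat equation give
\begin{equation}\label{Gam}
|\Gamma_i|\le C(s-t)^{-i/2},\qquad\dot y\,\Gamma_{i+1}=\dot\Gamma_i-\eta\Gamma_{i+2}.\tag{A.1}
\end{equation}
Gaussian integration by parts gives $\E[(y+\theta\zeta)a'(y+\theta\zeta)]=(y\partial_y+\theta^2\partial_y^2)\E\,a(y+\theta\zeta)$. Hence
\[
\partial_m^je(t,m)=\int_t^T2\Pi\lambda^j\big(y\Gamma_1+j\Gamma_0+\theta^2\Gamma_2\big)\dd s .
\]
The last two terms are bounded by \eqref{Gam}. It remains to bound $\int_t^T\kappa\dot y\Gamma_1\dd s$ for $m\ne0$, where $\kappa:=2\lambda^j\Pi/\alpha$. The functions $\kappa$ and $\eta$ are bounded in $C^1[t,T]$, uniformly in $t$. Put
\[
\Lambda:=|\alpha(t)m|,\qquad t_1:=\min\{t+\Lambda^{-2},t_2\},
\]
and note that $|\dot y|\asymp\Lambda$ on $[t,t_2]$.

The integral over $[t,t_1]$ is at most $C\Lambda(t_1-t)^{1/2}\le C$ in absolute value. On $[t_1,T]$, write $\kappa\dot y\Gamma_1=\kappa\dot\Gamma_0-\kappa\eta\Gamma_2$. The first term has a bounded integral, by parts. The second contributes at most $C\int_{t_2}^T(s-t)^{-1}\dd s=C\log2$ on $[t_2,T]$. If $t_1=t_2$, we are done. Otherwise $t_1-t=\Lambda^{-2}$, and a second use of \eqref{Gam} gives
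\[
\int_{t_1}^{t_2}\kappa\eta\Gamma_2\dd s=\int_{t_1}^{t_2}\frac{\kappa\eta}{\dot y}\big(\dot\Gamma_1-\eta\Gamma_3\big)\dd s .
\]
On this interval the factor $\kappa\eta/\dot y=(\kappa\eta/\lambda)(\alpha m)^{-1}$ has supremum and total variation at most $C/\Lambda$, since $1/\alpha$ is monotone. Also $|\Gamma_1|\le C\Lambda$ and $\int_{t_1}^{t_2}|\Gamma_3|\dd s\le C\Lambda$. Integrating the term with $\dot\Gamma_1$ by parts bounds the last integral by a constant.
\end{proof}

\end{document}
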